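\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Complexity of matrix algorithms for the matrix equation $X-\sum\limits_{i=1}^{m}A_i^*X^{-1}A_i=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $m=1$, the equation $X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q$ of order $n$ is solved by direct methods and by doubling. This paper proves an obstruction to such methods for $m\ge2$. We count products, inverses, Cholesky factors, analytic matrix functions, Sylvester and Riccati solves, linear measurements and smooth scalar functions as one operation each. The algorithms do not branch, and the conditioning of every operation is bounded. For fixed $m\ge 2$ and every $\eta>0$, the number of operations needed for accuracy $\eps$ on a fixed small ball around the trivial equation lies between constant multiples of $\min\{\log(1/\eps),n^{2-\eta}\}$ and $\min\{\log(1/\eps),n^2\log\log(1/\eps)\}$. Thus a direct method in this model needs $n^{2-o(1)}$ operations, against $O(1)$ for $m=1$. For rational algorithms with permutation-invariant scalar coefficients, no conditioning assumption and unrestricted $n$, the complexity is $\Theta(\kappa\log(1/\eps))$, where $\kappa\ge1$ is the size of the $A_i$ relative to $Q$. The basic fixed-point iteration attains this bound.
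\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the cost of solving the nonlinear matrix equation
\begin{equation}\label{eq}
X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q,
\end{equation}
with $n\times n$ complex coefficients $A_i$ and a positive definite right-hand side $Q$.

For $m=1$, Eq.(\ref{eq}) reduces to an algebraic Riccati equation of filtering theory \cite{FL}. For larger $m$ it describes matrix-valued semicircular elements \cite{HRS}, and it has been used to compute noncommutative rank \cite{HMS}. Li \cite{Li} proved that it always has exactly one positive definite solution, which is the limit of the iteration
\begin{equation}\label{it}
X_0=Q,\qquad X_{k+1}=F(X_k),\qquad F(Y)=Q+\sum_{i=1}^mA_i^*Y^{-1}A_i .
\end{equation}
She also expressed the sensitivity of the solution through the inverse of the operator
\begin{equation}\label{L}
\mathbf L=\mathbf I+\Phi_X,\qquad\text{where}\quad \Phi_Y(Z)=\sum_{i=1}^mA_i^*Y^{-1}ZY^{-1}A_i .
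\end{equation}

When $m=1$, much faster methods than (\ref{it}) are available. The solution can be read off from a deflating subspace of one pencil of order $2n$. Newton's method, cyclic reduction and doubling converge quadratically with a few matrix operations per step \cite{GL,Me,LX,Po}. These methods have not been carried over to $m\ge2$ at comparable cost. Guo and Liang \cite{GLi} extended doubling to Riccati equations with several terms, but the orders of their matrices grow doubly exponentially. The same gap separates the Sylvester equation from linear matrix equations with three or more terms \cite{Si}. We know of no lower bound in the literature that explains it.

We give two. The first concerns $\Gamma$-stable algorithms (Definition \ref{model}). These are straight-line programs that may call, at unit cost, a large class of matrix subroutines, including a solver for the case $m=1$. The conditioning of every call is bounded by $\Gamma$. If $m\ge2$ and such an algorithm reaches accuracy $\eps$ in $s$ operations on a fixed ball around the equation $X=I$, then for every $\eta>0$
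\[
s\log\Gamma\ \ge\ c\,\min\{\log(1/\eps),\ n^{2-\eta}\},
\]
where $c>0$ depends only on $\eta$ and the radius (Theorem \ref{main}). So, in this model, convergence is at best linear until about $n^2$ matrix operations have been spent. The exponent $2$ is optimal, because a Newton step can be carried out in $O(mn^2)$ operations.

The second bound concerns large coefficients. Put
\[
\kappa(A,Q)=\Big\|\sum_{i=1}^mQ^{-1/2}A_i^*Q^{-1}A_iQ^{-1/2}\Big\|^{1/2}.
\]
For $\kappa\ge1$ the iteration (\ref{it}) takes $O(\kappa\log(1/\eps))$ steps. For fixed $m\ge2$ this is optimal among rational algorithms with permutation-invariant scalar coefficients, stable or not (Theorem \ref{second}). The hard equations for this bound have exponentially large order. Both bounds count operations on whole matrices. Neither is a lower bound for arbitrary arithmetic on the entries.

The closest earlier arguments come from algebraic complexity. The Neumann series of $\mathbf L^{-1}$ is a sum of palindromes, and Nisan \cite{Ni} bounded the formula size of the palindrome polynomial by the rank of a coefficient matrix. Rank arguments of this kind were extended to formulas with inverses by Hrube\v s and Wigderson \cite{HW}, and recently to circuits by Raz \cite{Raz} and by Shastri and Willumsgaard \cite{SW}. Those results concern exact identities in noncommuting variables. We borrow their idea that one operation can only multiply a rank by a limited factor. To handle approximation at a fixed order, spectral subroutines and data-dependent scalars, we replace the rank by a Schatten quasi-norm and use Gromov's waist inequality. Lower bounds for matrix--vector algorithms, such as \cite{DEM}, concern a different model, in which a product of two matrices is not a single step.

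Section 2 collects the results that we quote, and Section 3 gives the rate of the iteration (\ref{it}). Section 4 defines stable algorithms and proves upper bounds for them. The two lower bounds are proved in Sections 5 and 6, and Section 7 gives two examples.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|Z\|_p^p$ for the sum of the $p$th powers of the singular values of $Z$. Inequalities between Hermitian matrices refer to the positive semidefinite order. The imaginary unit is $\ii$, the all-ones vector is $\mathbf 1$, and $\log$ is the natural logarithm. For $\kappa>0$ we put
\begin{equation}\label{rho}
\alpha=\frac{1+\sqrt{1+4\kappa^2}}2,\qquad \rho=\frac{\kappa^2}{\alpha^2}=1-\frac1\alpha .
\end{equation}
Since $\rho^{-1/2}-\rho^{1/2}=1/\kappa$ and $\alpha\le1+\kappa$, we have $e^{-1/\kappa}\le\rho\le e^{-1/(1+\kappa)}$.

\section{Preliminaries}

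\begin{lemma}\label{li}
\cite{Li}. Eq.(\ref{eq}) has a unique positive definite solution $X$. It satisfies $Q\le X\le F(Q)$, and the iteration (\ref{it}) converges to it.
\end{lemma}

\begin{lemma}\label{sch}
\cite{Mc}. If $0<p\le1$, then $\|Y+Z\|_p^p\le\|Y\|_p^p+\|Z\|_p^p$ and $\|UZV\|_p\le\|U\|\,\|Z\|_p\,\|V\|$.
\end{lemma}

\begin{lemma}\label{waist}
\cite{Gr}, \cite[Theorem 1.1]{Kl}. Let $1\le q\le N$, let $f:\mathbb R^N\to\mathbb R^q$ be continuous, and let $g\in\mathbb R^N$ and $h\in\mathbb R^q$ be standard Gaussian vectors. Then $f$ has a fiber $\mathcal F=f^{-1}(y)$ such that
$\mathbb P(\mathrm{dist}(g,\mathcal F)\le R)\ge\mathbb P(\|h\|\le R)$ for all $R>0$.
\end{lemma}

The next lemma is obtained by applying the cited theorem to real and imaginary parts.

\begin{lemma}\label{rand}
\cite[Theorem 4.4.5]{Ve}. There is an absolute constant $C_0$ with the following property. If the entries of a $D\times D$ matrix $Z$ are independent and uniform on the unit circle, then $\mathbb P(\|Z\|>C_0(\sqrt D+\lambda))\le4e^{-\lambda^2}$ for all $\lambda>0$.
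\end{lemma}

We also use the elementary inequality
$\|\sum_iU_i^*ZV_i\|\le\|\sum_iU_i^*U_i\|^{1/2}\,\|Z\|\,\|\sum_iV_i^*V_i\|^{1/2}$.

\section{Convergence rate of the fixed-point iteration}

The proof below applies the usual error argument for Gauss quadrature to an operator on a tree. This operator is a truncation of the Fock space model of free probability; see also \cite{GLi}. A scalar analogue of the rate appears in the theory of matchings \cite{BG}.

\begin{theorem}\label{rate}
If $\kappa(A,Q)\le\kappa$, then the iterates (\ref{it}) satisfy
\[
\omega_k^{-1}X\le X_k\le\omega_kX,\qquad \omega_k=\Big(\frac{1+\rho^{k+1}}{1-\rho^{k+1}}\Big)^2 .
\]
\end{theorem}

\begin{proof}
After a congruence we may assume that $Q=I$. Let $V_l$ be the block matrix indexed by the words $w$ of length at most $l$ in the letters $1,\dots,m$, with $A_i$ in each position $(wi,w)$ and zeros elsewhere. Then $\|V_l\|\le\kappa$, so $S_l=V_l+V_l^*$ has norm at most $2\kappa$.

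Write $[\,\cdot\,]_0$ for the diagonal block of the empty word. Taking Schur complements from the leaves to the root gives $[(I+\ii S_l)^{-1}]_0=X_l^{-1}$. This block is Hermitian, so
\begin{equation}\label{tree}
X_l^{-1}=[(I+S_l^2)^{-1}]_0 .
\end{equation}
Let $T_{k+1}$ be the Chebyshev polynomial, and put
\[
\delta=\frac1{T_{k+1}(1+1/(2\kappa^2))}=\frac{2}{\rho^{k+1}+\rho^{-k-1}},\qquad
q(z)=\frac{1-\delta\,T_{k+1}(1-z/(2\kappa^2))}{1+z}.
\]
Then $q$ is a polynomial of degree $k$, and $|(1+z)q(z)-1|\le\delta$ on $[0,4\kappa^2]$. Hence
\[
(1-\delta)X_l^{-1}\le[q(S_l^2)]_0\le(1+\delta)X_l^{-1}.
\]
A closed walk of length at most $2k$ from the root stays within depth $k$, so the middle term is the same for all $l\ge k$. Compare $l=k$ with $l\to\infty$, and note that $(1+\delta)/(1-\delta)=\omega_k$.
\end{proof}

\begin{rem}\label{pert}
Formula (\ref{tree}) also gives a perturbation bound without the smallness conditions of \cite{Li}. Replace $A_i$ by $A_i+\Delta A_i$, and put $\delta=\kappa(\Delta A,Q)$ and $\omega=(\delta+\sqrt{1+\delta^2})^2$. Then $\|\widetilde S_lv\|\le\|S_lv\|+2\delta\|v\|$, which implies $I+\widetilde S_l^2\le\omega(I+S_l^2)$. By symmetry and (\ref{tree}), $\omega^{-1}X\le\widetilde X\le\omega X$.
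\end{rem}

\section{Stable matrix algorithms}

Fix $0<r\le1/4$, and let $\mathcal B_r$ be the set of data of order $n$ with
\[
\Big\|\sum_{i=1}^mA_i^*A_i\Big\|\le r^2,\qquad \|Q-I\|\le r .
\]
On $\mathcal B_r$ we have $X\ge\frac34I$, $\|X-Q\|\le\frac1{12}$ and $\|\Phi_X\|\le\frac19$. Here and below, operator norms of maps on matrices are induced by the spectral norm. So these equations are very well conditioned.

\begin{definition}\label{model}
Let $\Gamma\ge3$. A \emph{$\Gamma$-stable algorithm of length} $s\ge1$ keeps a list of $n\times n$ matrices $Z_1,Z_2,\dots$, initially $I,Q,A_i,A_i^*$, and a list of real numbers, initially empty. It performs a fixed sequence of $s$ operations of the following kinds. Whenever a matrix is appended, so is its conjugate transpose. The stated bounds must hold for all data in $\mathcal B_r$.
\begin{enumerate}
\item[(O1)] Record the number $\mathrm{Re}\tr(VZ_i)$, where $V$ is a fixed matrix with $\|V\|_1\le\Gamma$.
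\item[(O2)] Append $\varphi(\tau)I$, where $\tau$ is the vector of recorded numbers. Here $\varphi$ is any fixed complex-valued $C^2$ function whose first two derivatives at $\tau$ have norm at most $\Gamma$ with respect to the maximum norm.
\item[(O3)] Append the Cholesky factor $G$ of a positive definite $Z_i$. The norms of $G^{-1}$ and of the first two derivatives of the Cholesky map at $Z_i$ are at most $\Gamma$.
\item[(O4)] Append one $n\times n$ block of
\[
\frac1{2\pi}\int_0^{2\pi}\Lambda(e^{\ii\theta})^{-1}d\theta,\qquad \Lambda(\zeta)=\sum_i\mu_i(\zeta)\otimes Z_i .
\]
The $\mu_i$ are fixed $b\times b$ matrix functions, $b\le\Gamma$, holomorphic on the closed annulus $|\log|\zeta||\le1/\Gamma$. On this annulus, $\sum_i\sup\|\mu_i\|\le\Gamma$ and $\|\Lambda(\zeta)^{-1}\|\le\Gamma$.
\end{enumerate}
The output $\widehat X$ is a designated matrix on the list, and the \emph{error} is $\sup_{\mathcal B_r}\|\widehat X-X\|$. The algorithm may depend in any way on $n$, $m$, $r$ and the desired accuracy.
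\end{definition}

Operations (O1) and (O2) supply entries, normalized traces, and data-dependent shifts or step lengths. Operation (O4) with constant $\mu_i$ gives inverses. It also gives linear combinations and products, because $UV$ is the corner block of
\[
\begin{pmatrix}I&-U&0\\0&I&-V\\0&0&I\end{pmatrix}^{-1}.
\]
With variable $\mu_i$ it gives Cauchy integrals over analytic contours. These include analytic matrix functions and spectral projectors of block pencils, and hence solutions of Riccati equations. For instance, if $U$ and $V$ have spectral radius less than one, the solution of $Y-UYV=Z$ is the mean of $(I-\zeta U)^{-1}Z(I-\zeta^{-1}V)^{-1}$ over the unit circle. Sylvester equations are treated in the same way. In each case $\Gamma$ measures the sizes of the operands and the separation of the spectra from the contour.

Only the result of a subroutine matters, so it may use Schur forms or pivoting internally. Outside the subroutines, the model has no branching, no entrywise products and no constant matrix operands other than multiples of $I$.

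\begin{theorem}\label{upper}
There is a constant $\Gamma_0$, depending only on $m$, for which the following $\Gamma_0$-stable algorithms exist for all $n$ and $k\ge1$.
\begin{enumerate}
\item[(1)] If $m=1$, an algorithm of length $O(1)$ and error $0$.
\item[(2)] An algorithm of length $O(mk)$ and error at most $9^{-k}$.
\item[(3)] An algorithm of length $O(mn^2k)$ and error at most $12^{-2^k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We use the classical spectral factorization. With $B=X^{-1}A_1$ we have $\|B\|\le1/3$ and
\[
\psi(\zeta):=Q+\zeta^{-1}A_1^*-\zeta A_1=(I+\zeta^{-1}B^*)X(I-\zeta B).
\]
The Hermitian part of $\psi$ is at least $I/2$ for $|\log|\zeta||\le1/3$. Hence the Laurent coefficients $G_0$ and $G_1$ of $\psi^{-1}$ are results of (O4). The factorization gives $G_1=BG_0$. On the unit circle the Hermitian part of $\psi^{-1}$ is $(\psi^{-1})^*Q\psi^{-1}\ge\frac{12}{49}I$, so $\|G_0^{-1}\|\le5$. Finally, $X=Q+A_1^*G_1G_0^{-1}$.

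(2) The map $F$ sends $\{Y:Y\ge\frac34I\}$ into itself and has Lipschitz constant at most $1/9$ there. So the iteration (\ref{it}) has the required properties.

(3) Start from $Y=Q$ and apply Newton's method,
\[
Y_+=Y+(\mathbf I+\Phi_Y)^{-1}(F(Y)-Y).
\]
If $Y$ is Hermitian and $\|Y-X\|\le\frac1{12}$, then $Y\ge\frac23I$ and $\|\Phi_Y\|\le\frac9{64}$. The identity
\[
(\mathbf I+\Phi_Y)(Y_+-X)=-\Phi_Y\big((Y-X)X^{-1}(Y-X)\big)
\]
gives $\|Y_+-X\|\le\|Y-X\|^2$. It remains to implement one step.

Form $B_i=Y^{-1}A_i$ and record the $2mn^2$ real and imaginary parts of their entries. Let $d=n^2$, let $\chi$ be the characteristic polynomial of $\Phi_Y$, and put
\[
q(z)=\frac{1-z^{2d}\chi(z)/\chi(-1)}{1+z}=\sum_{j=0}^{3d-1}\varphi_j\,(2z)^j .
\]
By the Cayley--Hamilton theorem, $q(\Phi_Y)=(\mathbf I+\Phi_Y)^{-1}$. The $\varphi_j$ are rational functions of the recorded numbers, and $\varphi_j=(-\frac12)^j$ for $j<2d$.

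Perturb the recorded numbers by complex amounts of modulus at most $1/(16n\sqrt m)$. The operator they define still has norm at most $(\frac38+\frac18)^2=\frac14$. Therefore, for $j\ge2d$,
\[
|\varphi_j|\le4^{-d}\big(1+(5/3)^d\big)\le2(5/12)^d .
\]
By Cauchy's estimates, the first two derivatives of all $\varphi_j$ are bounded in terms of $m$ alone. Horner's rule in the contraction $2\Phi_Y$ now evaluates $q(\Phi_Y)(F(Y)-Y)$ in $O(mn^2)$ operations on bounded matrices.
\end{proof}

\section{Lower bound for stable algorithms}

This section shows that, for $m\ge2$, one cannot do essentially better than the better of the algorithms (2) and (3) of Theorem \ref{upper}.

\begin{theorem}\label{main}
For $0<r\le1/4$ and $\eta>0$ there is $c=c(r,\eta)>0$ with the following property. If $m\ge2$ and a $\Gamma$-stable algorithm of length $s$ has error at most $\eps\in(0,1)$ on $\mathcal B_r$, then
\[
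s\log\Gamma\ge c\,\min\{\log(1/\eps),\ n^{2-\eta}\}.
\]
\end{theorem}

The proof couples two independent equations through a small perturbation of $Q$. We show that the response of the true solution, as a function of the two equations, is far from having low rank, while the response of a short algorithm is not. We first describe the equations and prove four lemmas.

Let $D=2^\ell$ with $\ell\ge2$ even, and suppose that $n\ge2D\ell$. Index the coordinates of $\mathbb C^D$ by $0,\dots,D-1$. For $0\le j<\ell$ and $i=1,2$, let $\Pi_{j,i}$ be the projector onto the coordinates whose $j$th binary digit is $i-1$. For $x\in\mathbb R^{D\times D}$, let $W(x)$ be the matrix with entries $D^{-1}e^{\ii x_{ab}}$, so that $\|W(x)\|\le1$. Let $e_0,\dots,e_{\ell-1}$ be the standard basis of $\mathbb C^\ell$, with $e_\ell=e_0$. Define
\[
J_i(x)=r\sum_{j=0}^{\ell-1}e_{j+1}e_j^T\otimes W_j(x)\Pi_{j,i},\qquad P=e_0e_0^T\otimes I_D,
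\]
where $W_{\ell-1}(x)=W(x)$ and $W_j(x)=I$ for $j<\ell-1$. Then $J_1^*J_1+J_2^*J_2\le r^2I$.

The data $(x,y,t)$ are $A_i=J_i(x)\oplus J_i(y)\oplus0$ for $i=1,2$, $A_i=0$ for $i>2$, and
\[
Q=I-\sum_{i=1}^mA_i^*A_i+tE,\qquad E=\begin{pmatrix}0&P\\P&0\end{pmatrix}\oplus0 .
\]
They belong to $\mathcal B_r$ for $|t|\le r/2$. A dot denotes differentiation in $t$, and $Z_{12}$ denotes the $(1,2)$ block of $Z$ in this decomposition.

\begin{lemma}\label{kernel}
The solution for the data $(x,y,t)$ satisfies $\|\ddot X\|\le1$ for $|t|\le r/2$. At $t=0$,
\begin{equation}\label{K}
K(x,y):=\frac1D\tr(P\dot X_{12})=\sum_{k=0}^\infty\gamma^kg_k(y-x),
\end{equation}
where $\gamma=r^{2\ell}/D$ and $g_k(z)=D^{-1}\mathbf 1^TW(z)^k\mathbf 1$. Moreover, $g_k(0)=1$, $|g_k(z)|\le\|W(z)\|^k$, and every matrix of the form $(g_k(x_v-x_u))_{u,v}$ is positive semidefinite.
\end{lemma}

\begin{proof}
Since $\|\Phi_X\|\le\frac19$, the solution is smooth in $t$ by the implicit function theorem. Differentiation gives
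\[
\mathbf L\dot X=E,\qquad \mathbf L\ddot X=2\Phi_X(\dot XX^{-1}\dot X).
\]
Hence $\|\dot X\|\le\frac98$ and $\|\ddot X\|\le1$.

At $t=0$ the solution is $X=I$. Therefore
\[
\dot X_{12}=\sum_{j\ge0}(-1)^j\Psi^j(P),\qquad \Psi(Z)=\sum_{i=1}^2J_i(x)^*ZJ_i(y).
\]
We have
\[
\Psi(e_{j+1}e_{j+1}^T\otimes Y)=r^2\,e_je_j^T\otimes\sum_{i=1}^2\Pi_{j,i}W_j(x)^*YW_j(y)\Pi_{j,i}.
\]
So only the powers $\Psi^{k\ell}$ contribute to (\ref{K}), and their signs are positive because $\ell$ is even. The sum over $i$ deletes the entries whose row and column indices differ in digit $j$. Thus $\Psi^\ell$ acts on the block $e_0e_0^T\otimes Y$ by replacing $Y$ with the diagonal part of $r^{2\ell}W(x)^*YW(y)$. For a row vector $w$, it sends $\diag(w)$ to $\diag(\gamma\,wW(y-x))$. This proves (\ref{K}).

The bound on $|g_k|$ is immediate. Finally, $g_k(z)$ is the average of the characters $\exp\ii(z_{a_0a_1}+\dots+z_{a_{k-1}a_k})$ over all $a_0,\dots,a_k$, which gives the other two assertions.
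\end{proof}

Now fix a $\Gamma$-stable algorithm of length $s$. The next two lemmas provide many well-separated parameters $x$ that its measurements cannot tell apart.

\begin{lemma}\label{fiber}
On the data $(x,x,0)$, each matrix $Z_i$ on the list is block diagonal, and its first two blocks are equal to one matrix $z_i(x)$. There is a continuous map $f:\mathbb R^{D\times D}\to\mathbb R^{2s}$ such that, whenever $f(x)=f(y)$, the matrix $Z_i$ on the data $(x,y,0)$ is block diagonal with first two blocks $z_i(x)$ and $z_i(y)$.
\end{lemma}

\begin{proof}
Once the recorded numbers are given, (O2)--(O4) act on block diagonal matrices block by block, by the same rule in each block. This proves the first assertion.

A number recorded from a block diagonal matrix is a sum of three contributions, one from each block. Let $f(x)$ list the first two contributions to every number recorded on the data $(x,x,0)$, padded with zeros. The operations are continuous, and so is $f$.

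Suppose that $f(x)=f(y)$, and that the runs on $(x,x,0)$, $(y,y,0)$ and $(x,y,0)$ have recorded the same numbers so far. Then they have the same third blocks, and the last run has first two blocks $z_i(x)$ and $z_i(y)$. Since $f(x)=f(y)$, the next recorded number is again the same in all three runs. The assertion follows by induction.
\end{proof}

\begin{lemma}\label{points}
Let $2s\le D^2$, let $f:\mathbb R^{D\times D}\to\mathbb R^{2s}$ be continuous, and let $M\ge2$. Then there are points $x_1,\dots,x_M$ in one fiber of $f$ such that
\[
\|W(x_v-x_u)\|\le C_1\,\frac{\sqrt D+\sqrt s+\sqrt{\log M}}{D}\qquad(u\ne v),
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\vartheta$ be $2\pi$ times the standard normal distribution function, applied entrywise. It is $3$-Lipschitz, and it maps a standard Gaussian matrix to a matrix with independent entries uniform on $(0,2\pi)$. By Lemma \ref{waist} and Markov's inequality, $f\circ\vartheta$ has a fiber $\mathcal F$ whose closed $2\sqrt s$-neighborhood $\mathcal N$ in the Frobenius norm has Gaussian measure at least $1/2$.

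Draw $h_1,\dots,h_M$ independently from the Gaussian measure conditioned on $\mathcal N$. By Lemma \ref{rand}, for $u\ne v$ the inequality
\[
\|D\,W(\vartheta(h_v)-\vartheta(h_u))\|\le C_0(\sqrt D+\lambda)
\]
fails with probability at most $16e^{-\lambda^2}$. For $\lambda^2=\log(16M^2)$, some outcome therefore satisfies all these inequalities. Replace each $h_u$ by a nearest point $h_u'\in\mathcal F$, and put $x_u=\vartheta(h'_u)$. This changes each matrix on the left by at most $12\sqrt s$ in the Frobenius norm.
\end{proof}

Let $x_1,\dots,x_M$ lie in one fiber of the map $f$ of Lemma \ref{fiber}. For a matrix $Z$ on the list, let $H(Z)$ be the $M\times M$ block matrix whose $(u,v)$ block is $\dot Z_{12}$, evaluated on the data $(x_u,x_v,0)$.

\begin{lemma}\label{growth}
For $0<p\le1$, the output of the algorithm satisfies
\[
\|H(\widehat X)\|_p^p\le DM^p\,(20\,\Gamma^6/p^2)^s .
\]
Moreover, $\|\partial_t^2\widehat X\|\le\Gamma^{6s}$ on all data $(x,y,t)$ with $|t|\le r/2$.
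\end{lemma}

\begin{proof}
Let $\Sigma$ be the sum of $\|H(Z_i)\|_p^p$ over the current list. Initially only $H(Q)=\mathbf 1\mathbf 1^T\otimes P$ is nonzero, so $\Sigma=DM^p$. We claim that every appended matrix $Z$ satisfies
\begin{equation}\label{step}
\|H(Z)\|_p^p\le9\Gamma^6p^{-2}\,\Sigma .
\end{equation}
An operation appends at most two matrices, so the first assertion follows from (\ref{step}).

For (O2) we have $H(Z)=0$. For (O3), let $Z_i=GG^*$ with $G$ lower triangular. Then $H(G)=0$, and $(\dot Z_i)_{12}=G_{11}(\dot G^*)_{12}$ at $t=0$. By Lemma \ref{fiber}, $G_{11}$ depends only on $x_u$. So $H(G^*)$ is $H(Z_i)$ multiplied on the left by a block diagonal matrix of norm at most $\Gamma$, and (\ref{step}) holds.

For (O4), put
\[
\mathbf\Lambda(\zeta)=\sum_i\mu_i(\zeta)\otimes\big(z_i(x_1)\oplus\dots\oplus z_i(x_M)\big).
\]
Stability on the data $(x_u,x_u,0)$ gives $\|\mathbf\Lambda(\zeta)^{-1}\|\le\Gamma$ on the annulus. Hence the Laurent coefficients $R_j$ of $\mathbf\Lambda^{-1}$ satisfy $\|R_j\|\le\Gamma e^{-|j|/\Gamma}$, and so
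\[
\sum_{j\in\mathbb Z}\|R_j\|^p\le\Gamma(1+2\Gamma/p)\le3\Gamma^2/p .
\]
The derivative of $\Lambda^{-1}$ is $-\Lambda^{-1}\dot\Lambda\Lambda^{-1}$. By Lemma \ref{fiber}, in its $(1,2)$ block the left factor depends only on $x_u$ and the right factor only on $x_v$. Thus $H(Z)$ is a submatrix of
\[
-\frac1{2\pi}\int_0^{2\pi}\mathbf\Lambda^{-1}\Big(\sum_i\mu_i\otimes H(Z_i)\Big)\mathbf\Lambda^{-1}d\theta
=-\sum_i\sum_{j,l\in\mathbb Z}R_j\big(\mu_{i,-j-l}\otimes H(Z_i)\big)R_l ,
\]
where $\mu_{i,j}$ are the Laurent coefficients of $\mu_i$. Since $\|\mu_{i,j}\|_p^p\le b\Gamma^p\le\Gamma^2$, Lemma \ref{sch} gives (\ref{step}). The same argument applies to $Z^*$, which is the result of (O4) for $\sum_i\mu_i(1/\bar\zeta)^*\otimes Z_i^*$.

For the second assertion, let $L_1$ and $L_2$ bound the first and second derivatives in $t$ of all matrices and numbers obtained so far. Initially we may take $L_1=L_2=1$. By the chain rule, the result of the next operation has derivatives bounded by $\Gamma^3L_1$ and $\Gamma^3L_2+2\Gamma^5L_1^2$. Since $\Gamma\ge3$, induction gives the bounds $\Gamma^{3j}$ and $\Gamma^{6j}$ after $j$ operations.
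\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\eta\le1$, and it suffices to prove the bound with $n^{2-4\eta}$ in place of $n^{2-\eta}$. Constants in this proof depend only on $r$ and $\eta$. Put
\[
\sigma=s\log\Gamma,\qquad a=1+\Big(1+\frac8\eta\Big)\Big(1+2\log_2\frac1r\Big),\qquad p=\frac1{2a+2},\qquad \Xi=\Big(\frac{20\,\Gamma^6}{p^2}\Big)^s .
\]
Note that $\sigma\ge s$. Let $D$ be the least power of $4$ with $D\ge D_0\sigma^{(1+\eta)/2}$, where the constant $D_0\ge4$ is chosen in step (1). Let $M=\lfloor4D^4\Xi^2\rfloor+1$. Then $2s\le D^2$, and $\log M\le C_2(\sigma+\log D)$ with $C_2$ independent of $D_0$.

If $n<2D\log_2D$, then $n\le C\sigma^{1/2+\eta}$. Hence $\sigma\ge cn^{2-4\eta}$, and we are done. So assume that $n\ge2D\log_2D$. The data $(x,y,t)$ are then defined. Choose $x_1,\dots,x_M$ by applying Lemma \ref{points} to the map $f$ of Lemma \ref{fiber}. The rest of the proof has three steps.

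(1) \emph{The matrix $\mathbf K=(K(x_u,x_v))_{u,v}$ satisfies $\mathbf K\ge M^{-a}I$.}

Since $\sqrt\sigma\le D^{1/(1+\eta)}\le D^{1-\eta/2}$, Lemma \ref{points} gives $\|W(x_v-x_u)\|\le C_3D^{-\eta/2}$ for $u\ne v$, with $C_3$ independent of $D_0$. Choose $D_0\ge C_3^{4/\eta}$, so that these norms are at most $D^{-\eta/4}$. Put
\[
k=\Big\lceil\frac{4\log(2M)}{\eta\log D}\Big\rceil .
\]
By Lemma \ref{kernel}, the matrix $(g_k(x_v-x_u))_{u,v}$ has unit diagonal and off-diagonal entries of modulus at most $1/(2M)$. It is therefore at least $I/2$. The other terms of (\ref{K}) are positive semidefinite, so $\mathbf K\ge\frac12\gamma^kI$. The claim follows from
\[
\gamma=D^{-1-2\log_2(1/r)},\qquad D^k\le D(2M)^{4/\eta}\le M^{1+8/\eta}.
\]

(2) \emph{The matrix $\widehat{\mathbf K}$, defined in the same way from $\widehat X$ instead of $X$, satisfies $\|\widehat{\mathbf K}-\mathbf K\|>\frac12M^{-a}$.}

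The matrix $\widehat{\mathbf K}$ is the average of $D$ submatrices of $H(\widehat X)$. Lemmas \ref{sch} and \ref{growth} give $\|\widehat{\mathbf K}\|_p^p\le D^2M^p\,\Xi$. If the claim were false, all $M$ singular values of $\widehat{\mathbf K}$ would be at least $\frac12M^{-a}$. Then
\[
\tfrac12M^{1-ap}\le D^2M^p\,\Xi .
\]
Since $1-ap-p=\frac12$, this says that $M\le4D^4\Xi^2$, contrary to the choice of $M$.

(3) \emph{Conclusion.}

On the data $(x_u,x_v,t)$ with $|t|\le r/2$, the difference $\widehat X-X$ has norm at most $\eps$. By Lemmas \ref{kernel} and \ref{growth}, its second derivative has norm at most $\Gamma^{6s}+1$. A central difference with step $r\sqrt\eps/2$ shows that its first derivative at $t=0$ has norm at most $(2/r+\Gamma^{6s})\sqrt\eps$. The same number bounds each entry of $\widehat{\mathbf K}-\mathbf K$. By step (2),
\[
M\,(2/r+\Gamma^{6s})\sqrt\eps>\tfrac12M^{-a}.
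\]
Since $\log D\le C\sigma$, we have $\log M\le C\sigma$, and therefore $\log(1/\eps)\le C\sigma$.
\end{proof}

Theorems \ref{upper} and \ref{main} together give the following result.

\begin{corollary}\label{tight}
Fix $m\ge2$, $0<r\le1/4$, $\Gamma\ge\Gamma_0$ and $\eta>0$. For $0<\eps\le10^{-4}$, the least length $T(n,\eps)$ of a $\Gamma$-stable algorithm with error at most $\eps$ satisfies
\[
c\min\{\log(1/\eps),\,n^{2-\eta}\}\le T(n,\eps)\le C\min\{\log(1/\eps),\,n^2\log\log(1/\eps)\},
\]
with positive constants independent of $n$ and $\eps$.
\end{corollary}

\begin{corollary}\label{nodoubling}
Fix $m\ge2$, $0<r\le1/4$ and $\beta>0$, and let $n\to\infty$ with $\Gamma\le n^\beta$.
\begin{enumerate}
\item[(1)] A $\Gamma$-stable algorithm that solves Eq.(\ref{eq}) exactly on $\mathcal B_r$ has length at least $n^{2-o(1)}$.
\item[(2)] Suppose that a $\Gamma$-stable iteration uses at most $\nu$ operations for its initialization and for each step. Suppose also that it converges quadratically, in the sense that its error after $j$ steps is at most $n^\beta\exp(-2^j/n^\beta)$ for all $j$. Then $\nu\ge n^{2-o(1)}$. For $\Gamma\ge\Gamma_0$, such an iteration exists with $\nu=O(n^2)$.
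\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\eps=e^{-n^2}$ and arbitrarily small $\eta$. In case (2) this accuracy is reached after $O(\log n)$ steps. The last assertion follows from Theorem \ref{upper}(3).
\end{proof}

\begin{rem}
Theorem \ref{main} also holds for the generalized Stein equations $X\pm\sum_iA_i^*XA_i=Q$. It holds as well for the solution $X\ge I/2$ of $X+\sum_iA_i^*X^{-1}A_i=Q$, which exists and is unique on $\mathcal B_r$ by the contraction principle. Indeed, the equation entered the proof only through Lemma \ref{kernel}. In each case, choose $Q$ at $t=0$ so that $X=I$. Then $\dot X\pm\sum_iA_i^*\dot XA_i=E$, and the sign does not affect (\ref{K}) because $\ell$ is even. Also, $\ddot X$ is bounded by an absolute constant.
\end{rem}

\section{Lower bound in terms of the size of the coefficients}

In this section the order $n$ is unrestricted. In return we obtain the sharp dependence on $\kappa$, for two further classes of algorithms. Both start from a list containing $I$, $Q$, the $A_i$, any fixed matrices, and their conjugate transposes.

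A step of a \emph{rational algorithm} forms linear combinations $U,V$ of the list and appends $UV$ or $U^{-1}$, together with its conjugate transpose. The output is a linear combination of the final list. The coefficients, the type of each step and the decision to stop may be arbitrary functions of the data that are invariant under simultaneous permutation similarity. If no fixed matrices are used, this covers all rules based on traces, eigenvalues or the usual norms of intermediate results. No bound on conditioning is imposed.

A step of a \emph{$\Gamma$-Lipschitz algorithm}, $\Gamma\ge1$, appends $\phi(Z_1,\dots,Z_j)$. Here $\phi$ is any fixed map that satisfies $\|\phi(Z)-\phi(Z')\|_F\le\Gamma\max_i\|Z_i-Z_i'\|_F$ on its domain. The output is the last matrix. Entrywise products of bounded matrices, permutations and truncations are allowed in this class.

\begin{theorem}\label{second}
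Let $m\ge2$, $\kappa>0$, $k\ge1$ and $0<\eps\le\rho^{k+1}/24$. There are two equations of order $n=2m^k$ with $Q=I$ and $\kappa(A,Q)=\kappa$ that have the following property. Suppose that an algorithm solves both in at most $s$ steps, with relative error at most $\eps$ in the spectral or the Frobenius norm.
\begin{enumerate}
\item[(1)] If the algorithm is rational, then $s\ge k\log_3m-1$.
\item[(2)] If the algorithm is $\Gamma$-Lipschitz, then $\Gamma^s\ge\frac16\sqrt\rho\,(\rho\sqrt m)^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_0,\dots,e_{m^k-1}$ be the standard basis of $\mathbb C^{m^k}$. Define $A_i$ by $A_i^*e_j=\kappa\,e_{mj+i-1}$ for $j<m^{k-1}$, and $A_i^*e_j=0$ otherwise. Then
\[
\sum_{i=1}^mA_i^*\diag(y_j)A_i=\kappa^2\diag(y_{\lfloor j/m\rfloor}),
\]
so the solution for $Q=I$ is $\alpha I$. Put $\xi_0=(1+\alpha)/2$. Obtain $A'$ from $A$ by lowering the $(0,0)$ entry of $A_1$ from $\kappa$ to $\sqrt{\xi_0(\xi_0-1)}$. The solution $X'$ for $A'$ is diagonal. Its entry in position $0$ is $\xi_0$, and its entry in a position $j\ge1$ with $l$ digits in base $m$ is $\xi_l$, where $\xi_{l+1}=1+\kappa^2/\xi_l$.

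The numbers $u_l=(\xi_l-\alpha)/(\xi_l+\alpha-1)$ satisfy
\[
u_{l+1}=-\rho u_l,\qquad u_0=-\frac{\alpha-1}{3\alpha-1}\le-\frac\rho3 .
\]
Since $u_l\ge u_0$, we have $\xi_l\ge\xi_0\ge\alpha/2$, and hence $\xi_l\le2\alpha$ for all $l$. Since $\xi_l\ge1$, we also have
\[
|\xi_l-\alpha|\ge\delta:=\alpha\rho^{k+1}/3\qquad(0\le l\le k).
\]

The two equations have the coefficients $A_i\oplus A_i'$ and $A_i'\oplus A_i$. Their solutions differ by a diagonal matrix all of whose diagonal entries have modulus at least $\delta$. Each output is within $2\alpha\eps\sqrt n\le\delta\sqrt n/4$ of the corresponding solution in the Frobenius norm. By the triangle inequality and the Eckart--Young theorem, the difference $\Delta$ of the two outputs satisfies
\begin{equation}\label{Delta}
\|\Delta\|_F\ge\delta\sqrt n/2,\qquad \mathrm{rank}\,\Delta\ge3n/4 .
\end{equation}
On the other hand, the two sets of data differ only in two diagonal entries of the first coefficient, each by at most $\kappa$.

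(1) The two sets of data are permutation similar, so the two runs use the same steps and the same coefficients. Mark the matrices of the second run with a tilde. Let $\mathcal V$ be the sum of the column spaces of all differences $Z_i-\widetilde Z_i$ on the current list. Initially $\dim\mathcal V=2$. The identities
\[
UV-\widetilde U\widetilde V=(U-\widetilde U)V+\widetilde U(V-\widetilde V),\qquad
U^{-1}-\widetilde U^{-1}=-U^{-1}(U-\widetilde U)\widetilde U^{-1}
\]
and their analogues for the conjugate transposes show that one step replaces $\mathcal V$ by a subspace of $\mathcal V+\widetilde U\mathcal V+\widetilde V^*\mathcal V$ or of $\mathcal V+U^{-1}\mathcal V+(U^*)^{-1}\mathcal V$. So the dimension at most triples. By (\ref{Delta}), $2\cdot3^s\ge\frac32m^k$, which proves (1).

(2) Induction gives $\|\Delta\|_F\le\sqrt2\,\kappa\,\Gamma^s$. Combine this with (\ref{Delta}) and $\kappa=\alpha\sqrt\rho$.
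\end{proof}

\begin{corollary}\label{opt}
Fix $m\ge2$, and let $\kappa\ge1$ and $0<\eps\le10^{-4}$. The least number of steps in which rational algorithms solve all equations of all orders with $\kappa(A,Q)\le\kappa$ to relative error $\eps$ is $\Theta(\kappa\log(1/\eps))$. The iteration (\ref{it}) attains this order. If $\kappa\ge6$, then $\Gamma$-Lipschitz algorithms with $\Gamma\ge2$ need $\Omega(\kappa\log(1/\eps)/\log\Gamma)$ steps.
\end{corollary}

\begin{proof}
One step of (\ref{it}) takes $2m+1$ products and inversions, so the upper bound follows from Theorem \ref{rate} and $\rho\le e^{-1/(1+\kappa)}$. For the lower bounds, use $\rho\ge e^{-1/\kappa}$ and apply Theorem \ref{second} with $k+1=\lfloor\kappa\log(1/(24\eps))\rfloor$. If $\kappa\ge6$, then $\rho\sqrt m\ge m^{1/4}$.
\end{proof}

For $m=1$, doubling \cite{Me,LX} performs $2^j$ steps of (\ref{it}) in $O(j)$ products and inversions. By Theorem \ref{rate} it needs only $O(\log\kappa+\log\log(1/\eps))$ of them. Corollary \ref{opt} does not exclude a better dependence on $\kappa$ for algorithms whose number of steps grows with $n$.

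\begin{rem}
Part (2) of Theorem \ref{second} reflects the growth of the condition number of \cite{Li}, which is defined in the Frobenius norm. For the coefficients $A$ in the proof, $\mathbf L^{-1}(e_0e_0^T)$ is diagonal, with entry $(-\rho)^l/(1+\rho)$ in the positions with $l$ digits. So the absolute condition number is at least $(\rho\sqrt m)^k/3$. If $\rho\sqrt m>1$, this is a positive power of the order, although the bound of Remark \ref{pert} does not depend on the order.
\end{rem}

\section{Examples}

\begin{example}
A natural method for $m=2$ treats one term exactly and solves
\[
X_{k+1}-A_1^*X_{k+1}^{-1}A_1=Q+A_2^*X_k^{-1}A_2
\]
by a direct method. One may also alternate the two terms, precondition Newton's equation by a bounded number of Stein equations, or extrapolate with coefficients computed from a bounded number of traces. Each variant uses $O(1)$ operations per step. Suppose that it is $\Gamma$-stable on $\mathcal B_r$ for a fixed $\Gamma$. By Theorem \ref{main}, its error after $k$ steps is at least $e^{-Ck}$ for all $k\le cn^{2-\eta}$. In this range it can improve on (\ref{it}) only by a constant factor in the worst case.
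\end{example}

\begin{example}
Let $m=2$ and $\eps=10^{-10}$. Table \ref{tab} evaluates the bounds behind Corollary \ref{opt}. The first row is the bound of Theorem \ref{second}(1) for the largest admissible $k$. The second row is $5k$ for the least $k$ with $5\rho^{k+1}\le\eps$, which suffices by Theorem \ref{rate}.
\begin{table}[htb]
\centering
\caption{Products and inversions for $m=2$ and $\eps=10^{-10}$, in the worst case over all orders}\label{tab}
\begin{tabular}{lccc}
\hline
$\kappa$ & $1$ & $10$ & $100$\\
\hline
necessary for every rational algorithm & $11$ & $124$ & $1251$\\
sufficient for the iteration (\ref{it}) & $125$ & $1230$ & $12315$\\
\hline
\end{tabular}
\end{table}
\end{example}

\end{document}
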